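# A Quadratic Barrier for Gaussian Sparse Recovery with Scale and Signed Permutation Invariant Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the minimization of a scale and signed permutation invariant function subject to $m$ noiseless Gaussian measurements of a $k$-sparse vector in $\mathbb R^n$, where $k<m\le n/15$. We show that the invariance itself creates a barrier, whichever function is fixed in advance. Suppose that the nonzero entries have equal magnitudes and $n\ge15m^3$. With high probability, the best value at a basic solution does not improve with its number of correct indices until this number reaches the order of $\min\{k,k^2\log n/m\}$. This order is sharp over the class. Consequently, if $k\to\infty$ and $m=o(k^2\log n)$, Metropolis pivoting started in equilibrium behind the barrier needs superpolynomial time at every temperature. The $\ell_1$ norm has no such barrier once $m$ is a large multiple of $k\log(n/k)$. At that sampling rate, with comparable magnitudes and with $k$ and $n/k$ large, our time bound is exponential in $k\log(n/k)$. For quasiconcave functions, which include $\ell_1/\ell_2$, the barrier extends to continuous paths. Each of them has, with high probability, a local minimizer far from the signal if $km=o(n)$, or if the magnitudes are comparable and $m^2\log(n/m)=o(nk)$.

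**Keywords:** scale invariant functions, sparse recovery, $\ell_1/\ell_2$, local minimizers, proximity operator

**MSC Classification:** 90C26, 90C32, 94A12, 60D05

## 1 Introduction

This paper concerns sparse recovery by minimizing a scale and signed permutation invariant function. Such a function keeps its value when its argument is rescaled, reordered, or has some signs reversed. Familiar members of the class are:

- the ratios $\ell_p/\ell_q$, among them $\ell_1/\ell_2$, and their powers [1–3];
- the $\ell_0$ function, the effective sparsity measures [4], and the Gini index [5].

Given a matrix $A\in\mathbb R^{m\times n}$ and measurements $b=Ax$ of a $k$-sparse vector $x$, the recovery model is

$$\min\{f(u): Au=b\}. \tag{1}$$

For Gaussian $A$ and $f=\ell_1/\ell_2$, on the order of $k\log n$ measurements make $x$ the unique global minimizer [3]. The available algorithms are local, however, and their success depends on the initial point [2, 3]. It is natural to hope that a better choice of $f$ would give a landscape as simple as that of the $\ell_1$ norm. We examine this question for the whole class at once.

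Our starting point is the decomposition $u=rw$ into a length and a direction, which Jia, Prater-Bennette and Shen [1] used to compute proximity operators for this class. In (1), one equation serves only to determine $r$. The remaining problem for $w$ has the constraint $Bw=0$, where $B$ has $m-1$ rows. For Gaussian $A$ and $\|x\|_2=1$, these rows are centered with covariance $I-xx^\top$. Thus the problem for $w$ has lost the linear statistic $A^\top b$ and sees the signal only quadratically.

To measure the effect of this loss, we group the basic solutions of $Au=b$ into *layers*. Layer $j$ consists of those whose supports contain exactly $j$ indices of the support of $x$. A pivot changes the layer by at most one. Let $\mu_j$ be the least value of the objective on layer $j$. For the $\ell_1$ norm, successful recovery implies $\mu_0>\mu_1>\cdots>\mu_k$, so every additional correct index is rewarded.

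For scale and signed permutation invariant functions the picture is different. Let $A$ be Gaussian, let the nonzero entries of $x$ have equal magnitudes, and let $k<m$ and $n\ge15m^3$. Put

$$j_*=\left\lfloor\min\left\{\frac k2,\ \frac{k^2\log n}{24m}\right\}\right\rfloor. \tag{2}$$

For each fixed $f$ we prove that, with high probability, $\mu_0\le\mu_j$ for all $j\le j_*$. If $j_*\ge12$, layer $j_*$ also makes up at most a fraction $n^{-j_*/24}$ of each sublevel set restricted to layers $0,\dots,j_*$. This gives a bottleneck for randomized pivoting at all temperatures simultaneously.

Conversely, for $Ck^2\log n/m\le j\le k$, an explicit function in the class prefers some layer in $(j/2,j]$ to all layers up to $j/2$. Hence the extent of the unavoidable barrier is determined up to a constant factor. The general bounds allow unequal magnitudes and much smaller $n$, and they cover the usual rate $m=O(k\log(n/k))$ when the magnitudes are comparable and $k$ and $n/k$ are large.

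Most sparsity measures in use are quasiconcave on the first orthant. For these functions we pass from basic solutions to the entire feasible set. In the ranges given in the abstract, we obtain local minimizers far from $x$. The barrier also blocks continuous descent paths. For nonnegative lower semicontinuous $f$ and a sufficiently small regularization parameter, it blocks the proximal gradient method with an exact proximity operator.

These results describe the landscape of (1) and methods started behind the barrier. They do not say that $x$ is hard to find. An initial point computed by $\ell_1$ minimization uses the information that scale invariance discards.

Earlier analyses of (1) give conditions under which $x$ is a local or global minimizer of a particular ratio [2, 3, 6, 7], or prove convergence to a stationary point [8]. For the penalty $\ell_p^p$ with $p<1$, it is known that basic solutions are local minimizers [9]. We are not aware of an earlier obstruction that holds for all scale and signed permutation invariant objectives.

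Our methods have several predecessors. Bottleneck arguments for planted problems go back to Jerrum [10]. Gamarnik and Zadik [11] found an overlap gap for sparse least squares, at sample sizes below the order $k\log n$. Comparing a planted landscape with a symmetric unplanted one is the idea behind the free energy barriers of [12–14], and [13] finds a similar quadratic scale in sparse principal component analysis. The matrix $B$ is an instance of the negatively spiked covariance model [15], and recovering $x$ from its kernel is the problem of finding a sparse vector in a subspace [16]. Theorem 4.1(i) uses the exchangeability argument of Clarkson's sampling lemma [17]. The new point is that these ideas apply to an arbitrary invariant objective, in a recovery problem that linear programming solves with far fewer measurements.

The paper is organized as follows. Section 2 describes the basic solutions and reformulates (1). Section 3 proves the barrier for arbitrary functions and shows that its extent is sharp. Section 4 treats quasiconcave functions. Conclusions are drawn in Section 5.

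## 2 Scale and Signed Permutation Invariant Functions and Basic Solutions

We write $[n]=\{1,\dots,n\}$, and $e_i$ for the $i$th coordinate vector. For $T\subseteq[n]$, the matrix $A_T$ consists of the columns indexed by $T$. Vectors indexed by $T$ are identified with vectors in $\mathbb R^n$ by padding with zeros. Logarithms are natural.

Throughout, $1\le k<m\le n/15$. The signal $x$ is a fixed unit vector with support $S$, where $|S|=k$. The entries of $A$ are independent $N(0,1)$ variables, and $b=Ax$. We set

$$R=k\|x\|_\infty^2\ge1,\qquad L=\log\frac n{2m}\ge2 .$$

The nonzero entries have equal magnitudes exactly when $R=1$. By *comparable magnitudes* we mean that $R$ is bounded.

The function $f:\mathbb R^n\to\mathbb R$ is Borel measurable and satisfies $f(\alpha\Pi u)=f(u)$ for all $\alpha>0$ and all signed permutation matrices $\Pi$. In particular, $f(\alpha u)=f(u)$ for all $\alpha\ne0$. The function may depend on $n$, $m$ and $x$, but it is chosen before $A$ is drawn.

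We call $f$ *quasiconcave* if $\{u\in\mathbb R^n_+\setminus\{0\}:f(u)\ge c\}$ is convex for every $c$. The same then holds in every closed orthant. Any ratio of a nonnegative concave function to a positive convex function has this property. This covers $\ell_p/\ell_q$ for $p\le1\le q$, and hence the effective sparsity measures, which are increasing functions of such ratios.

### 2.1 Properties

A *basis* is a set $T\subseteq[n]$ with $|T|=m$. Its *basic solution* is $u(T)=A_T^{-1}b$, and its *overlap* is $|T\cap S|$. A *pivot* replaces one index of a basis. Let $\mathcal T_j$ be the layer of bases with overlap $j$, and put

$$\mathcal T_{\le j}=\bigcup_{i\le j}\mathcal T_i,\qquad \mu_j=\min_{T\in\mathcal T_j}f(u(T)).$$

**Lemma 2.1.** *Almost surely, $b\neq0$ and every $A_T$ is invertible. Moreover, $u(T)=x$ if $T\supseteq S$, and the support of $u(T)$ is exactly $T$ otherwise.*

*Proof.* Only the last assertion needs an argument. If $T\not\supseteq S$, then conditionally on $A_T$ the vector $b=A_Tx_T+A_{S\setminus T}x_{S\setminus T}$ has a density. So does $A_T^{-1}b$, and its entries are almost surely nonzero. ∎

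We work on this event from now on. The overlap of $T$ is then the number of nonzero entries of $u(T)$ on $S$, so we may speak of the overlap of a basic solution and of its nonzero multiples. The next example shows what happens without scale invariance.

**Example 2.2.** Define $\mu_j$ with the $\ell_1$ norm in place of $f$. Suppose that $x$ is its unique minimizer subject to $Au=b$. This holds with high probability when $m\ge Ck\log(n/k)$ [18]. For $j<k$, let $T$ minimize $\|u(T)\|_1$ over $\mathcal T_{\le j}$. By Lemma 2.1, $u(T)$ is a nondegenerate basic solution of the associated linear program, and it is not optimal. One simplex pivot therefore decreases the norm strictly. The new basis must lie in $\mathcal T_{j+1}$. Hence $\mu_0>\mu_1>\dots>\mu_k$.

### 2.2 Reformulation

Let $Q$ be an $(m-1)\times m$ matrix whose rows form an orthonormal basis of $b^\perp$, chosen as a measurable function of $b$. Define

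$$B=QA,\qquad W=\ker B=\{w:Aw\in\mathbb Rb\}.$$

The feasible set of (1) is contained in $W\setminus\{0\}$.

**Lemma 2.3.** *The rows of $B$ are independent with law $N(0,I-xx^\top)$. For every basis $T$, the kernel of $B_T$ is spanned by $u(T)$. In particular, $f(u(T))$ is a function of $B_T$ alone.*

*Proof.* The matrix $A(I-xx^\top)$ is independent of $b=Ax$, and its rows are independent with the stated law. Since $QAx=0$, we have $B=QA(I-xx^\top)$. Conditioning on $b$ and using the orthonormality of the rows of $Q$ gives the first assertion.

Next, $B_Tw=0$ holds exactly when $A_Tw$ is a multiple of $b$. This gives the second assertion, and scale invariance gives the third. ∎

In particular, $B_{S^c}$ is a standard Gaussian matrix independent of $B_S$. We also need the polyhedral structure of a kernel.

**Lemma 2.4.** *Let $G$ be a matrix with $m-1$ rows and at most $n$ columns, let $O$ be a closed orthant, and let*

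$$P=\{w\in\ker G\cap O:\|w\|_1=1\}.$$

*(i) Each vertex of $P$ has at most $m$ nonzero entries.*

*(ii) If $f$ is quasiconcave and $w\in P$, some vertex $v$ satisfies $\operatorname{supp}v\subseteq\operatorname{supp}w$ and $f(v)\le f(w)$.*

*(iii) If $G=B$, the vertices of $P$ are the multiples of basic solutions that lie in $P$. The overlaps of adjacent vertices differ by at most one.*

*Proof.* Consider a nonempty face of $P$, and let $U$ be the support of its relative interior points. Its dimension is $\dim\ker G_U-1$, which is at least $|U|-m$. Thus $|U|\le m$ for a vertex and $|U|\le m+1$ for an edge. This proves (i).

For (ii), write $w$ as a convex combination of vertices with positive coefficients. There is no cancellation within an orthant, so their supports lie in that of $w$. Now apply quasiconcavity.

For (iii), extend the support of a vertex to a basis and apply Lemma 2.3. Conversely, the dimension formula shows that a multiple of a basic solution in $P$ is a vertex. If two adjacent vertices both have $m$ nonzero entries, their supports differ by one exchange. If one is a multiple of $x$ and the other has support $T$, then $|T\cup S|\le m+1$, so $|T\cap S|\ge k-1$. ∎

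## 3 The Barrier for Arbitrary Functions

No concavity or continuity is assumed for the lower bounds in this section. For an integer $1\le j\le k/(2R)$, define

$$\varepsilon_j=\binom kj\exp\left(-jL+\frac{Rj}{k}\sqrt{jmL}\right),\qquad \eta_j=\sqrt{n\varepsilon_j}. \tag{3}$$

The following result gives two ranges in which $\varepsilon_j$ is small.

**Lemma 3.1.** *Let $j$ be a positive integer.*

*(i) If $41km/n\le j\le k^2/(R^2mL)$, then $j\le k/(2R)$ and $\varepsilon_j\le e^{-j}$.*

*(ii) If $ek\sqrt{2m/n}\le j\le\min\{k/(2R),\,k^2L/(16R^2m)\}$, then $\varepsilon_j\le e^{-jL/4}$.*

*Proof.* We use $\binom kj\le(ek/j)^j$. In case (i), the bound $j\le k/(2R)$ follows from $k<m$, $R\ge1$ and $L\ge2$. Also, $\binom kje^{-jL}\le(2e/41)^j\le e^{-2j}$ and $R\sqrt{jmL}/k\le1$. In case (ii), $\binom kj\le e^{jL/2}$ and $R\sqrt{jmL}/k\le L/4$. ∎

Since $Bx=0$, the law of $B$ is singular with respect to the standard Gaussian law. We will therefore compare the two laws only on submatrices that contain few columns from $S$.

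**Lemma 3.2.** *Let $z$ be a vector with $\delta=\|z\|_2^2\le1/2$. Let $\mathbb P_z$ be the law of a matrix with $m-1$ independent $N(0,I-zz^\top)$ rows, and let $\mathbb P_0$ be the standard Gaussian law. If $0\le\phi\le1$ and $\mathbb E_0\phi\le e^{-a}$ with $a>0$, then*

$$\mathbb E_z\phi\le\exp\left(-a+\delta\sqrt{am}\right).$$

*Proof.* We may assume $\delta>0$. The two laws differ only in the $m-1$ components of the rows along $z$, whose variances are $1-\delta$ and $1$. Let $D=d\mathbb P_z/d\mathbb P_0$. A Gaussian integral gives, for $p>1$,

$$\mathbb E_0D^p=\left[(1-\delta)^{p-1}\bigl(1+(p-1)\delta\bigr)\right]^{-(m-1)/2}.$$

We have $-\log(1-\delta)\le\delta+\delta^2$, and $\log(1+t)\ge t-t^2/2$ for $t\ge0$. Hence $\log\mathbb E_0D^p\le mp^2\delta^2/4$. Hölder's inequality and $\phi\le1$ give

$$\mathbb E_z\phi\le\exp\left(-a+\frac ap+\frac{mp\delta^2}4\right).$$

Choose $p=2\sqrt a/(\delta\sqrt m)$. If this number is at most $1$, the claimed bound exceeds $1$ and holds trivially. ∎

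The next lemma is the place where both invariances are used.

**Lemma 3.3.** *Let $J\subseteq S$ have size $j$, where $1\le j\le k/(2R)$, and put $U=S^c\cup J$. Give each basis $T\subseteq U$ a weight $p_T\ge0$ by a measurable rule that depends only on $f(u(T))$ and on the unordered list of the values $f(u(T'))$, $T'\subseteq U$. Suppose that the rule always produces weights with sum at most $1$. Then*

$$\mathbb E\sum_{J\subseteq T\subseteq U}p_T\le\varepsilon_j\Big/\binom kj .$$

*Proof.* By Lemma 2.3, the sum is a function $\phi(B_U)$ with values in $[0,1]$. The law of $B_U$ is $\mathbb P_z$ with $z=x_J$, and $\|x_J\|_2^2\le Rj/k\le1/2$.

Evaluate the same function on a standard Gaussian matrix. Its columns are exchangeable. Permuting them permutes the kernel vectors of the submatrices and leaves the values of $f$ at those vectors unchanged. Thus $\mathbb E_0p_T$ is the same for every $T$, and it is at most $1/\binom{|U|}m$. Since $|U|\ge n/2$,

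$$\mathbb E_0\phi\le\binom{|U|-j}{m-j}\Big/\binom{|U|}m\le\left(\frac m{|U|}\right)^j\le e^{-jL}.$$

Now apply Lemma 3.2 with $a=jL$. ∎

### 3.1 Special case: the minimum over a layer

We first bound the probability that a layer improves on all earlier ones. In Example 2.2, every layer did so.

**Theorem 3.4.** *For every scale and signed permutation invariant $f$ and every $1\le j\le k/(2R)$,*

$$\mathbb P\Big(\mu_j<\min_{i<j}\mu_i\Big)\le\varepsilon_j .$$

*Proof.* For each $J\subseteq S$ of size $j$, spread a total weight of $1$ uniformly over the bases that minimize $f(u(T))$ among $T\subseteq S^c\cup J$. Let $\phi_J$ be the weight of those that contain $J$.

Suppose that the event occurs. Let $T$ attain $\mu_j$, and take $J=T\cap S$. A basis in $S^c\cup J$ that does not contain $J$ lies in an earlier layer, so it is not a minimizer. Therefore $\phi_J=1$. The probability of the event is thus at most $\sum_J\mathbb E\phi_J$, and Lemma 3.3 bounds this by $\varepsilon_j$. ∎

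### 3.2 General case: all sublevel sets

For $c\in\mathbb R$, let $N_j(c)$ and $N_{\le j}(c)$ count the bases with $f(u(T))\le c$ in $\mathcal T_j$ and in $\mathcal T_{\le j}$, respectively. The following theorem is our main result.

**Theorem 3.5.** *Let $f$ be scale and signed permutation invariant, and let $1\le j\le k/(2R)$. With probability at least $1-\eta_j$,*

$$N_j(c)\le\eta_j\,N_{\le j}(c)\qquad\text{for all }c\in\mathbb R. \tag{4}$$

*Proof.* For $J\subseteq S$ of size $j$ and a basis $T\subseteq S^c\cup J$, define

$$r_J(T)=\#\{T'\subseteq S^c\cup J: |T'|=m,\ f(u(T'))\le f(u(T))\}.$$

If these bases are listed in nondecreasing order of $f$, the $i$th has $r_J\ge i$. Hence

$$\sum_{T}\frac1{r_J(T)}\le1+\log\binom nm\le n .$$

Lemma 3.3 therefore applies to $p_T=1/(n\,r_J(T))$. Summing over $J$, we find that

$$Y=\sum_{T\in\mathcal T_j}\frac1{r_{T\cap S}(T)}\quad\text{satisfies}\quad\mathbb EY\le n\varepsilon_j=\eta_j^2 .$$

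Suppose that $T\in\mathcal T_j$ and $f(u(T))\le c$. Every basis counted by $r_{T\cap S}(T)$ is also counted by $N_{\le j}(c)$. Thus $N_j(c)\le Y N_{\le j}(c)$ for all $c$. Markov's inequality completes the proof. ∎

Because (4) holds at all levels at once, it controls every way of favoring small values of $f$. Let $\psi$ be positive and nonincreasing, and let $\pi$ be the probability distribution on bases with

$$\pi(T)\propto\psi(f(u(T))).$$

The Metropolis method at inverse temperature $\beta\ge0$ corresponds to $\psi(c)=e^{-\beta c}$. The function $\psi$ may depend on $A$ and $b$.

**Corollary 3.6.** *Assume (4). Consider a Markov chain on bases that makes at most one pivot per step and has stationary distribution $\pi$. Suppose that its initial law $\nu$ satisfies $\nu(T)\le M\pi(T)/\pi(\mathcal T_{\le j})$ for all $T\in\mathcal T_{\le j}$. Then the probability that it reaches $x$ within $t$ steps is at most*

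$$Mt\eta_j+1-\nu(\mathcal T_{\le j}).$$

*Proof.* On the finite set of values $f(u(T))$, the function $\psi$ is a nonnegative combination of indicators of intervals $(-\infty,c]$. Hence (4) gives $\pi(\mathcal T_j)\le\eta_j\pi(\mathcal T_{\le j})$.

By stationarity, the probability of starting in $\mathcal T_{\le j}$ and being at $T$ at a given time is at most $M\pi(T)/\pi(\mathcal T_{\le j})$. A trajectory that starts in $\mathcal T_{\le j}$ and reaches $x$ within $t$ steps visits $\mathcal T_j$ at one of the times $0,\dots,t-1$. Summing over these times proves the bound. ∎

Two initial laws are of interest. The first is $\pi$ conditioned on $\mathcal T_{\le j}$, which we call equilibrium behind the barrier. For it the bound is $t\eta_j$. The second is a uniformly random basis, when $\pi$ is an equal mixture of $M$ Metropolis distributions of which one has $\beta=0$. In that case $\nu\le M\pi$ and $1-\nu(\mathcal T_{\le j})\le\binom kj(m/n)^j\le\varepsilon_j$.

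We now evaluate the bounds in the two regimes mentioned in the introduction.

**Corollary 3.7.** *Let $f$ be scale and signed permutation invariant.*

*(i) Suppose that $R=1$ and $n\ge15m^3$, and let $j_*$ be given by (2). With probability at least $1-1/(n^{1/6}-1)$, we have $\mu_0\le\mu_j$ for all $j\le j_*$. If $j_*\ge12$, then Theorem 3.5 applies at $j=j_*$ with $\eta_{j}\le n^{-j_*/24}$.*

*(ii) Fix $K,R_0\ge1$, and suppose that $m\le Kk\log(n/k)$ and $R\le R_0$. There is $\gamma>0$, depending only on $K$ and $R_0$, with the following property. If $k$ and $n/k$ are large enough in terms of $K$ and $R_0$, then Theorem 3.5 applies at $j=\lfloor k/(32KR_0^2)\rfloor$ with $\eta_j\le(n/k)^{-\gamma k}$.*

*Proof.* In case (i), $ek\sqrt{2m/n}\le e\sqrt{2/15}<1$ and $L\ge\frac23\log n$. Lemma 3.1(ii) gives $\varepsilon_j\le n^{-j/6}$ for $1\le j\le j_*$. If some $\mu_j$ with $j\le j_*$ is below $\mu_0$, the first such layer improves on all earlier ones. Summing the bounds of Theorem 3.4 proves the first assertion. The second follows from $\eta_j\le n^{1/2-j/12}$.

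In case (ii), $m/n\to0$ as $n/k\to\infty$, and eventually $L\ge\frac12\log(n/k)$. The hypotheses of Lemma 3.1(ii) then hold, so $\eta_j^2\le k(n/k)^{1-j/8}$. Since $j$ is proportional to $k$, the result follows. ∎

In case (i), $j_*\to\infty$ whenever $k\to\infty$ and $m=o(k^2\log n)$. The time bound of Corollary 3.6 is then superpolynomial in $n$. In case (ii), $K$ may be so large that Example 2.2 applies to the same matrix and the same signal.

### 3.3 The extent of the barrier is sharp

Let $|u|_{(1)}\ge\dots\ge|u|_{(n)}$ be the sorted magnitudes of $u$. For $u\ne0$, define

$$g_j(u)=\frac{\sum_{i>j}|u|_{(i)}}{\big(\sum_{i\le j}|u|_{(i)}^2\big)^{1/2}},$$

and put $g_j(0)=0$. On $\mathbb R^n_+$ the numerator is concave and the denominator is convex. So $g_j$ is a quasiconcave member of our class, and $g_1=\ell_1/\ell_\infty-1$.

We invoke two known results. In both, $G$ is a standard Gaussian matrix with $d$ rows, and $\xi\sim N(0,I_d)$.

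**Lemma 3.8** (quotient property; [19], [18, Chapter 11]). *There are absolute constants $c_0,C_0>0$ with the following property. If $G$ has $N\ge2d$ columns, then with probability at least $1-e^{-c_0d}$, every $v\in\mathbb R^d$ equals $Gy$ for some $y$ with $\|y\|_1\le C_0\|v\|_2/\sqrt{\log(eN/d)}$.*

**Lemma 3.9** ([20], with Gaussian concentration). *Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with $\|\cdot\|\le\ell\|\cdot\|_2$. If $G$ has $r$ columns and $t>0$, then with probability at least $1-2e^{-t^2/2}$,*

$$\big|\,\|Gv\|-\mathbb E\|\xi\|\,\big|\le\ell(\sqrt r+t)\qquad\text{whenever }\|v\|_2=1 .$$

**Theorem 3.10.** *There is an absolute constant $C$ such that the following holds. Let $R=1$, and let $j$ be an integer with*

$$\frac{Ck^2\log^2n}{mL}\le j\le k .$$

*For $f=g_j$, with probability at least $1-1/n$,*

$$\min_{j/2<i\le j}\mu_i<\min_{i\le j/2}\mu_i .$$

*Proof.* Put $d=m-1$. Since $L\le\log n$ and $j\le k$, the hypothesis implies $m\ge Cj\log n$. For $H\subseteq S^c$ with $|H|\le j$, define

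$$\|v\|_H=\min\{\|y\|_1: By=v,\ \operatorname{supp}y\subseteq S^c\setminus H\},\qquad M_H=\mathbb E_\xi\|\xi\|_H .$$

These quantities depend only on $B_{S^c\setminus H}$. Write $M=M_\emptyset$, and note that $M_H\ge M$.

There are at most $n^j$ sets $H$. By Lemma 3.8 and Gaussian concentration, the following two statements hold outside an event of probability $n^je^{-c_0d}+ne^{-d/2}$, which is at most $n^{-2}$ for large $C$:

- $\|\cdot\|_H\le\ell\|\cdot\|_2$ for every $H$, where $\ell=C_0/\sqrt L$;
- every column of $B_{S^c}$ has length at most $2\sqrt d$.

The second statement gives $\mathbb E_\xi\|B_{S^c}^\top\xi\|_\infty\le2\sqrt{2d\log(2n)}$. We also have $\|\xi\|_2^2\le\|\xi\|_\emptyset\|B_{S^c}^\top\xi\|_\infty$. The Cauchy–Schwarz inequality now yields

$$M\ge\frac{(\mathbb E\|\xi\|_2)^2}{2\sqrt{2d\log(2n)}}\ge c_1\sqrt{\frac m{\log n}}$$

for an absolute constant $c_1>0$.

Next let $J\subseteq S$ with $|J|\le j$. By Lemma 2.3, $B_{H\cup J}$ is independent of $B_{S^c\setminus H}$. It has the law of $G(I-x_Jx_J^\top)^{1/2}$, where $G$ has at most $2j$ columns. We apply Lemma 3.9 conditionally on $B_{S^c\setminus H}$, with $t^2=8j\log n$, and take a union bound over at most $n^{2j}$ pairs $(H,J)$. Outside a further event of probability $2n^{-2}$, all $z$ supported in $H\cup J$ satisfy

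$$\|Bz\|_H\ge(1-\theta)M\sqrt{\|z\|_2^2-\langle x,z\rangle^2}, \tag{5}$$

and all $z$ supported in $J$ satisfy

$$\|Bz\|_\emptyset\le(1+\theta)M\sqrt{\|z\|_2^2-\langle x,z\rangle^2}. \tag{6}$$

Here $\theta=\ell(\sqrt{2j}+t)/M\le C_1\sqrt j\log n/\sqrt{mL}$, with $C_1$ absolute. Put $\delta=j/k$. For large $C$, the hypothesis gives $\theta<\delta/8$.

We first construct a good basis. Take $|J|=j$ and $z=x_J/\|x_J\|_2$, and let $y$ attain $\|Bz\|_\emptyset$. Then $w=z-y$ belongs to $W$, and (6) gives

$$g_j(w)\le\|y\|_1\le(1+\theta)M\sqrt{1-\delta}. \tag{7}$$

By Lemma 2.4, some basic solution supported in $S^c\cup J$ satisfies the same bound. Its overlap is at most $j$.

Now let $u$ be a basic solution with overlap at most $j/2$. Let $J$ be its support within $S$. Let $H$ consist of the indices outside $S$ among those of its $j$ largest magnitudes. Put $z=u_{H\cup J}$. The denominator of $g_j(u)$ is at most $\|z\|_2$. The numerator is at least $\|u-z\|_1$, which is at least $\|Bz\|_H$ because $Bu=0$. Since $\langle x,z\rangle^2\le\delta\|z\|_2^2/2$, inequality (5) gives

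$$g_j(u)\ge(1-\theta)M\sqrt{1-\delta/2}. \tag{8}$$

Finally,

$$\frac{1-\delta}{1-\delta/2}\le1-\frac\delta2<1-4\theta\le\left(\frac{1-\theta}{1+\theta}\right)^2 .$$

So the bound in (7) is strictly smaller than the bound in (8). The total failure probability is at most $3n^{-2}\le1/n$. ∎

When $n\ge15m^3$, the lower bound on $j$ in Theorem 3.10 is at most a constant times $k^2\log n/m$. This matches (2). If that bound exceeds $k$, then $k^2\log n/m$ is at least a constant times $k$, and the $\ell_0$ function rewards layer $k$.

## 4 The Landscape of Quasiconcave Functions

In this section $f$ is also quasiconcave. We first construct local minimizers of (1), and then show that a layer separates a sublevel set of the full problem.

### 4.1 Special case: local minimizers

Part (i) of the next theorem places no restriction on the magnitudes of the signal. It also applies when $m$ is far above $k^2\log n$.

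**Theorem 4.1.** *Let $f$ be scale and signed permutation invariant and quasiconcave.*

*(i) With probability at least $1-km/(n-k+1)$, problem (1) has a local minimizer whose support is disjoint from $S$.*

*(ii) Let $1\le j\le k/(2R)$. With probability at least $1-\varepsilon_j$, problem (1) has a local minimizer with fewer than $j$ nonzero entries on $S$.*

*In both cases the local minimizer $u$ satisfies $\|u-x\|_2^2\ge1/2$.*

*Proof.* Item (i). Using only $B_{S^c}$, choose a basis $T\subseteq S^c$ attaining $\mu_0$, a unit vector $w$ spanning $\ker B_T$, and a right inverse $D$ of $B_T$. By Lemma 2.4, $w$ minimizes $f$ over the nonzero vectors of $\ker B_{S^c}$. For $i\notin T$, define

$$\mathcal K=\{v\in\mathbb R^{m-1}: f(w+t(e_i-Dv))\ge f(w)\text{ for all sufficiently small }|t|\}.$$

By permutation invariance, $\mathcal K$ does not depend on $i$. Replacing $t$ by $-t$ and reversing the sign of coordinate $i$ shows that $\mathcal K=-\mathcal K$. The vector $w$ has no zero entry on $T$. Hence, for fixed small $t$, the points associated with two members of $\mathcal K$ lie in a common orthant, and quasiconcavity shows that $\mathcal K$ is convex. It follows that $\alpha\mathcal K\subseteq\mathcal K$ for $0\le\alpha\le1$.

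Append an independent standard Gaussian column $\xi$ to $B_{S^c}$. Call a column of the enlarged matrix *essential* if deleting it strictly increases the minimum of $f$ over the nonzero kernel vectors. By Lemma 2.4, this minimum is attained at a vector with at most $m$ nonzero entries. So at most $m$ columns are essential. The $n-k+1$ columns are exchangeable, and $\xi\notin\mathcal K$ implies that $\xi$ is essential. Therefore

$$\mathbb P(\xi\notin\mathcal K)\le\frac m{n-k+1}.$$

For $i\in S$, the column $B_i$ is independent of $\mathcal K$ and has the law of $\sqrt{1-x_i^2}\,\xi$. The same bound thus holds for $\mathbb P(B_i\notin\mathcal K)$. For $i\in S^c\setminus T$, we have $B_i\in\mathcal K$ by the minimality of $w$. With the stated probability, then, $B_i\in\mathcal K$ for every $i\notin T$.

On this event, let $w'\in W$ be close to $w$. We can write

$$w'=\alpha w+\sum_{i\notin T}w_i'(e_i-DB_i),$$

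with $\alpha$ close to $1$. So $w'/\alpha$ is the average of the $n-m$ points $w+t_i(e_i-DB_i)$, where $t_i=(n-m)w_i'/\alpha$. These points lie in one closed orthant, and $f$ is at least $f(w)$ at each of them. Hence $f(w')\ge f(w)$. Since $u(T)$ is a nonzero multiple of $w$, it is a local minimizer of (1).

Item (ii). By Theorem 3.4, with probability at least $1-\varepsilon_j$ the minimum over $\mathcal T_{\le j}$ is attained at a basis $T$ with overlap less than $j$. Put $w=u(T)/\|u(T)\|_1$. In each polytope of Lemma 2.4(iii) that contains $w$, the points near $w$ are convex combinations of $w$ and its adjacent vertices. All these vertices have overlap at most $j$, so $f\ge f(w)$ at such points. There are finitely many polytopes, and thus $u(T)$ is a local minimizer.

In either case, $u(T)$ vanishes on $S\setminus T$, which carries at least half of $\|x\|_2^2$. ∎

**Corollary 4.2.** *Consider a sequence of problems (1) with quasiconcave, scale and signed permutation invariant objectives. The probability of a local minimizer $u$ with $\|u-x\|_2^2\ge1/2$ tends to $1$ under any one of the following conditions:*

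*(i) $km=o(n)$;*

*(ii) $R$ is bounded and $m^2\log(n/m)=o(nk)$;*

*(iii) $R$ is bounded and $m^3\log n=o(n^2)$, with $k<m$ arbitrary.*

*Proof.* Case (i) follows from Theorem 4.1(i).

In case (ii), put $t=km/n$ and $y=k^2/(R^2mL)$, so that $y/t\to\infty$. Along a subsequence on which $t\to0$, case (i) applies. Along a subsequence on which $t$ stays away from zero, $j=\lfloor y\rfloor$ tends to infinity and eventually exceeds $41t$. Lemma 3.1(i) and Theorem 4.1(ii) then apply.

In case (iii), the product of $km/n$ and $m^2\log(n/m)/(nk)$ tends to zero. So every subsequence has a further subsequence satisfying (i) or (ii). ∎

### 4.2 General case: continuous paths and proximal iterations

A continuous path need not visit any basic solution. Nevertheless, quasiconcavity prevents it from passing below a layer.

We say that $f$ *has no plateau* if, for every $c$, the set $\{v\in\mathbb R^m:f(v,0)=c\}$ has Lebesgue measure zero. This holds for $\ell_p/\ell_q$ with $0<p<q<\infty$, since the ratio is analytic and nonconstant on each open orthant of $\mathbb R^m$.

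**Theorem 4.3.** *Let $f$ be scale and signed permutation invariant and quasiconcave, and let $1\le j<k$.*

*(i) Almost surely, $E=\{w\in W\setminus\{0\}:f(w)<\mu_j\}$ is the disjoint union of two cones $E_-$ and $E_+$, each open relative to $E$. A basic solution in $E$ belongs to $E_-$ if its overlap is less than $j$, and to $E_+$ otherwise. Consequently, every continuous feasible path from a point of $E_-$ to $x$ contains a point at which $f\ge\mu_j$.*

*(ii) If $f$ has no plateau and $j\le k/(2R)$, then with probability at least $1-\eta_j$, the set $E_-$ contains at least $\eta_j^{-1}-1$ basic solutions.*

*Proof.* Item (i). Let $P$ be a polytope from Lemma 2.4(iii), or a face of one. Let $P_j$ be the convex hull of its vertices with overlap $j$, which may be empty. By quasiconcavity, $E$ does not meet $P_j$. For $w\in P\setminus P_j$, let $\mathcal L(w)$ be the set of affine functions $l$ with $l(w)>0$ and $l\le0$ on $P_j$. This set is nonempty and convex.

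For $l\in\mathcal L(w)$, the vertices at which $l>0$ form a nonempty connected subgraph of $P$. Indeed, each is joined by an $l$-increasing edge path to the face that maximizes $l$, and the graph of that face is connected [21]. None of these vertices has overlap $j$. By Lemma 2.4(iii), their overlaps are either all less than $j$ or all greater than $j$. We say that $l$ has type $-$ or $+$ accordingly.

A vertex at which $l>0$ keeps this property under small changes of $l$. So the type is locally constant, and hence constant, on the convex set $\mathcal L(w)$. We call it the type of $w$ in $P$. It is locally constant in $w$, because $l\in\mathcal L(w')$ for all $w'\in P$ near $w$. A vertex has the type indicated by its own overlap.

It remains to compare orthants. Let $F$ be the smallest face of $P$ containing $w$. It is determined by the signs of the entries of $w$, so it is the same for all orthants containing $w$. A function $l$ that is admissible for $w$ in $P$ is also admissible in $F$, and it is positive at some vertex of $F$. Thus $w$ has the same type in $P$ and in $F$.

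The type is therefore well defined on $E$ after normalization. It is locally constant because there are finitely many closed orthants. This gives $E_-$ and $E_+$. A path that starts in $E_-$ and stays in $E$ remains in $E_-$, whereas $x\notin E_-$.

Item (ii). Taking $c=\mu_j$ in (4) shows that at least $\eta_j^{-1}-1$ bases with overlap less than $j$ satisfy $f(u(T))\le\mu_j$. It remains to exclude equality.

Let $T\in\mathcal T_j$, and let $T'$ have smaller overlap. There is an index $i\in T'\setminus(T\cup S)$. Condition on all columns of $B$ except $B_i$. Then $f(u(T))$ is fixed, while $u(T')$ is a multiple of $e_i-B_{T'\setminus\{i\}}^{-1}B_i$. This vector has a density on the hyperplane $\{v\in\mathbb R^{T'}:v_i=1\}$. The level sets of $f$ in $\mathbb R^{T'}$ are cones of measure zero, so they meet this hyperplane in null sets. Hence $f(u(T'))\ne f(u(T))$ almost surely. ∎

For example, let $f=\ell_1/\ell_2$ in the setting of Corollary 3.7(ii). With high probability, at least $(n/k)^{\gamma k}-1$ basic solutions lie strictly below a level that every continuous feasible path from them to $x$ must reach.

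Finally, we consider the use of the proximity operators of [1]. For $\lambda>0$ and $\rho>\|A\|_2^2$, the proximal gradient method for $F_\lambda(u)=\frac12\|Au-b\|_2^2+\lambda f(u)$ is

$$u^{t+1}\in\operatorname{prox}_{\frac\lambda\rho f}\Big(u^t-\frac1\rho A^\top(Au^t-b)\Big). \tag{9}$$

Here $\operatorname{prox}_h(z)$ is the set of global minimizers of $\frac12\|\cdot-z\|_2^2+h$.

**Proposition 4.4.** *In the setting of Theorem 4.3(i), suppose also that $f$ is nonnegative and lower semicontinuous. Almost surely there are $\lambda_0,\kappa>0$, depending on $A,x,f,j$ and $\rho$, with the following property. If $0<\lambda<\lambda_0$ and $u^0$ is a basic solution in $E_-$, then every sequence satisfying (9) has*

$$\left\|\frac{u^t}{\|u^t\|_2}-x\right\|_2\ge\kappa\qquad\text{for all }t .$$

*Proof.* We may assume that $E_-$ contains a basic solution. Let $c<\mu_j$ be the largest value of $f$ at such a solution. The set $Z=\{w\in W:\|w\|_2=1,\ f(w)\le c\}$ is compact, and so are its parts $Z_\pm=Z\cap E_\pm$. Let $3\kappa>0$ be the distance from $Z_-$ to $Z_+\cup\{x\}$.

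Comparing $u^{t+1}$ with $u^t$ in the minimization that defines (9) gives

$$F_\lambda(u^{t+1})+\frac{\rho-\|A\|_2^2}2\|u^{t+1}-u^t\|_2^2\le F_\lambda(u^t)\le\lambda c .$$

Hence $f(u^t)\le c$ and $\|Bu^t\|_2\le\|Au^t-b\|_2\le\sqrt{2\lambda c}$. For small $\lambda$, it follows that $\|u^t\|_2\ge\|b\|_2/(2\|A\|_2)$.

By compactness and lower semicontinuity, for small $\lambda$ every direction $u^t/\|u^t\|_2$ is at distance less than $\kappa$ from $Z$. The displayed inequality also shows that, for small $\lambda$, consecutive directions differ by less than $\kappa$. By induction, all directions stay within $\kappa$ of $Z_-$. ∎

## 5 Conclusions

This paper shows that, under Gaussian measurements, scale invariance has a cost that no choice of signed permutation invariant objective removes. For equal magnitudes and $n\ge15m^3$, correct indices go unrewarded until there are on the order of $\min\{k,k^2\log n/m\}$ of them, and this order is sharp. At the usual sampling rate, with comparable magnitudes and large $k$ and $n/k$, the resulting bottleneck is exponential in $k\log(n/k)$. For quasiconcave functions, the barrier produces local minimizers far from the signal and separates sublevel sets. These results give a reason to combine such objectives with an initialization that uses the scale of the data.

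Three questions remain open. We do not know whether Corollary 4.2 holds for all $m=o(n)$. Corollary 3.6 requires a condition on the initial law, and it does not cover rapid cooling from a random basis. Finally, the bound $\lambda_0$ in Proposition 4.4 is not quantitative.

## References

[1] Jia, J., Prater-Bennette, A., Shen, L.: Computing proximity operators of scale and signed permutation invariant functions. arXiv:2404.00713 (2024)

[2] Rahimi, Y., Wang, C., Dong, H., Lou, Y.: A scale-invariant approach for sparse signal recovery. SIAM J. Sci. Comput. **41** (2019)

[3] Xu, Y., Narayan, A., Tran, H., Webster, C.G.: Analysis of the ratio of $\ell_1$ and $\ell_2$ norms in compressed sensing. Appl. Comput. Harmon. Anal. **55** (2021)

[4] Lopes, M.E.: Unknown sparsity in compressed sensing: denoising and inference. IEEE Trans. Inf. Theory **62** (2016)

[5] Hurley, N., Rickard, S.: Comparing measures of sparsity. IEEE Trans. Inf. Theory **55** (2009)

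[6] Zhou, Z., Yu, J.: Minimization of the $q$-ratio sparsity with $1<q\le\infty$ for signal recovery. arXiv:2010.03402 (2020)

[7] Yu, L., Huang, N.: Sparse recovery via $\ell_p^p/\ell_q^p$ ratio minimization: theory and algorithm. arXiv:2605.25397 (2026)

[8] Tao, M.: Minimization of $\ell_1$ over $\ell_2$ for sparse signal recovery with convergence guarantee. SIAM J. Sci. Comput. **44** (2022)

[9] Ge, D., Jiang, X., Ye, Y.: A note on the complexity of $L_p$ minimization. Math. Program. **129** (2011)

[10] Jerrum, M.: Large cliques elude the Metropolis process. Random Struct. Algorithms **3** (1992)

[11] Gamarnik, D., Zadik, I.: Sparse high-dimensional linear regression. Estimating squared error and a phase transition. Ann. Statist. **50** (2022)

[12] Ben Arous, G., Gheissari, R., Jagannath, A.: Algorithmic thresholds for tensor PCA. Ann. Probab. **48** (2020)

[13] Ben Arous, G., Wein, A.S., Zadik, I.: Free energy wells and overlap gap property in sparse PCA. Comm. Pure Appl. Math. **76** (2023)

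[14] Bandeira, A.S., El Alaoui, A., Hopkins, S.B., Schramm, T., Wein, A.S., Zadik, I.: The Franz–Parisi criterion and computational trade-offs in high dimensional statistics. Advances in Neural Information Processing Systems **35** (2022)

[15] Brennan, M., Bresler, G.: Reducibility and statistical-computational gaps from secret leakage. Conference on Learning Theory (2020)

[16] Demanet, L., Hand, P.: Scaling law for recovering the sparsest element in a subspace. Inf. Inference **3** (2014)

[17] Clarkson, K.L.: Las Vegas algorithms for linear and integer programming when the dimension is small. J. ACM **42** (1995)

[18] Foucart, S., Rauhut, H.: A Mathematical Introduction to Compressive Sensing. Birkhäuser (2013)

[19] Wojtaszczyk, P.: Stability and instance optimality for Gaussian measurements in compressed sensing. Found. Comput. Math. **10** (2010)

[20] Gordon, Y.: Some inequalities for Gaussian processes and applications. Israel J. Math. **50** (1985)

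[21] Ziegler, G.M.: Lectures on Polytopes. Springer (1995)
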